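# Deep Sum-of-Squares Flows Are as Expressive as Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

A sum-of-squares (SOS) flow can be enlarged by raising the degree of its polynomials or by stacking blocks. Jaini, Selby and Yu (2019) asked for the respective advantages of the two choices. We answer this question up to polylogarithmic factors, for a fixed variable ordering and unrestricted conditioners. On every target with bounded conditional densities and finite mean, $L$ cubic blocks approximate as well as $L$ Gaussian components per conditional, and conversely. Cubic blocks also simulate every stack of monotone polynomials or rational splines at nearly linear cost. No bound on the coefficients is assumed. Thus depth is never much worse than width, can be superpolynomially better, and is never much better than one mixture layer. As a consequence, Besov smoothness determines the exact convergence exponent of deep SOS flows on an interval.

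## 1. Introduction

Autoregressive flows represent a density by univariate increasing maps whose parameters are supplied by conditioner networks. In the SOS flow of Jaini et al. (2019) these maps are polynomials. A *wide* flow uses one polynomial of high degree, and a *deep* flow composes many of low degree.

A stack of $L$ cubics has degree $3^L$ but only $O(L)$ coefficients. The degree suggests that depth is exponentially powerful. On the other hand, such stacks form a very thin set of polynomials, which does not even contain a quintic. Jaini et al. compared deep flows, wide flows and Gaussian mixtures experimentally, and left the formal comparison of depth and width open. The underlying question is: which densities can $L$ blocks approximate?

We show that these are, up to logarithmic factors, the densities that $L$ Gaussians can approximate. In §2 we define the models, and in §3 we relate the problem to earlier work.

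In §4 we prove the equivalence from two facts about compositions. First, the inverse of a stack is univalent on a linear number of complex discs, whatever its degree. Second, increasing cubics approximate any analytic diffeomorphism of a compact interval with depth polylogarithmic in the accuracy.

In §5 we settle the comparison of deep and wide flows and derive rates of approximation and estimation. The longer proofs are in the supplementary material.

Our contributions are the following:

- We prove that deep cubic flows, general SOS flows, stacked spline flows and Gaussian mixtures are equivalent in total variation, target by target.
- We extend the equivalence to KL divergence for flows in the generative direction.
- We show that simulating width by depth has nearly linear cost, that this is tight, and that the reverse simulation has superpolynomial cost.
- We identify the convergence exponent of deep SOS flows for every bounded density on an interval.

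## 2. Density approximation through stacked triangular maps

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line, and $\mathrm{poly}(n)$ is a quantity bounded by $Cn^C$. We write $\gamma$ for the standard normal density and $\mathsf{TV}(p,q)=\frac12\|p-q\|_1$. A divergence to a family means the infimum over that family.

A **layer** is an increasing homeomorphism of $\mathbb R$ that is piecewise rational with finitely many pieces. Its **size** is the sum of the degrees of its pieces. A **stack** is a composition of layers, and its size is the sum of their sizes.

An SOS block is a nonconstant increasing polynomial, hence a layer with one piece. Its derivative is a sum of two squares, so size agrees up to a constant with the parameter count of Jaini et al. A **cubic** is an SOS block of degree at most three. A **word** of length $L$ is a composition of $L$ cubics.

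A stack $f$ defines a *generative* density $f_\#\gamma$ and a *normalizing* density $(f^{-1})_\#\gamma=(\gamma\circ f)f'$. We mark these directions by $+$ and $-$. Our families of densities are:

- $\mathcal M_N$: mixtures of at most $N$ Gaussians, with arbitrary means and variances;
- $\mathcal W_N^\pm$: one SOS block of degree at most $N$;
- $\mathcal D_N^\pm$: words of length at most $N$;
- $\mathcal S_N^\pm$: stacks of SOS blocks of total size at most $N$;
- $\mathcal R_N^\pm$: all stacks of size at most $N$.

Thus $\mathcal W_N^\pm\subseteq\mathcal S_N^\pm\subseteq\mathcal R_N^\pm$ and $\mathcal D_N^\pm\subseteq\mathcal S_{3N}^\pm$. The last family includes stacks of the spline layers of Durkan et al. (2019).

On $\mathbb R^d$, the same symbols denote the densities $\prod_jp_j(x_j\mid x_{<j})$ whose conditionals are jointly Borel and lie in the univariate family. A target $q$ is **$B$-bounded** if $q_j(x_j\mid x_{<j})\le B$ and $\mathbb E_q|x_j|\le B$ for all $j$.

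**Example 1.** An increasing map has one preimage of each point. So when piecewise linear layers are composed, their numbers of knots add. For cubics the natural analogues of knots are complex critical points, and a word can have $3^L-1$ of them. Theorem 3 will show that the additive count is nevertheless the right one.

**Remark 1.** Suppose triangular blocks with a common ordering are composed. The first $j-1$ coordinates at any level then determine $x_{<j}$, and given these, coordinate $j$ passes through a univariate stack. Our families are therefore the usual autoregressive flows with unrestricted conditioners, and $\mathcal M_N$ is the mixture model of Uria et al. (2016) with unrestricted conditioners. As in Jaini et al., we count the coefficients that the conditioners output. We do not count the cost of the conditioners, and we do not permute variables between blocks.

## 3. Connection to earlier works

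**Universality and rates for flows.** Huang et al. (2018), Jaini et al. (2019) and Teshima et al. (2020) study universality. Koehler et al. (2021) study depth for affine couplings, where the gain comes from alternating between groups of variables. Zech and Marzouk (2022) obtain rates for a single triangular map between analytic densities. Cheng et al. (2026) characterize the minimal *time* needed by continuous flows, with a closed form for univariate ReLU fields. That quantity allows arbitrarily many switches of the field, so it does not count layers. Gerdes and Cheng (2026) study stacks of scalar bijections experimentally.

**Depth in approximation theory.** The depth separations of Telgarsky (2016) and the fast rates of Yarotsky (2017) use folding and parallel units, which a scalar increasing stack lacks. Nakhleh and Nowak (2026) show that certain deep univariate spaces coincide with shallow ones under norm constraints. Yeon (2025) and Yeon, Damelin and Werman (2026) study exponential convergence of composite polynomials for the absolute value and for cusps. We know of no earlier matching direct and inverse theorems for stacks of monotone polynomials.

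**Complex bounds in dynamics.** Pulling back lens-shaped neighbourhoods of intervals is a technique of Sullivan (1992). The almost Schwarz inclusion of de Faria and de Melo (2000) allows a small loss of angle at each step. Our Lemma 1 is a variant in which the loss is bounded by a finite measure that has mass linear in the degree, for all coefficients.

**Compilation and control.** Theorem 4 is an analogue of the Solovay–Kitaev theorem, in particular of its inverse-free form (Bouland and Giurgica-Tiron, 2021). The proof is different. It uses Brouwer's theorem to reach a finite-dimensional projection exactly, a familiar device in control theory (Agrachev and Sarychev, 2005).

**Mixtures and piecewise polynomials.** Chan et al. (2014) and Acharya et al. (2017) learn mixtures through piecewise polynomial approximation. Our conversion in the opposite direction uses approximate deconvolution, in the spirit of Kruijer et al. (2010).

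## 4. Deep Sum-of-Squares Flows

Our main result says that seven of the families in §2 are interchangeable.

**Theorem 1.** *Let $\mathcal A,\mathcal B$ be any two of $\mathcal M,\mathcal D^\pm,\mathcal S^\pm,\mathcal R^\pm$. Let $d,N,B\ge1$ and $0<\varepsilon<1$, and let*
$$N'\ge N\log^C(8dNB/\varepsilon).$$
*Then every $B$-bounded density $q$ on $\mathbb R^d$ satisfies*
$$\mathsf{TV}(q,\mathcal B_{N'})\le \mathsf{TV}(q,\mathcal A_N)+\varepsilon .$$

The target need not be smooth, and the competitor in $\mathcal A_N$ need not be bounded. A similar statement holds for the maximum likelihood objective.

**Theorem 2.** *Suppose in addition that $\mathbb E_q e^{|x_j|/B}\le2$ for all $j$, and that $\mathcal B$ is one of $\mathcal M,\mathcal D^+,\mathcal S^+,\mathcal R^+$. Then*
$$\mathsf{KL}(q\|\mathcal B_{N'})\le\mathsf{KL}(q\|\mathcal A_N)+\varepsilon .$$

Theorem 2 is proved in Appendix C. We now describe the two ingredients of Theorem 1.

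### 4.1. The limits of depth

**Theorem 3.** *For every stack $f$ of size $N$ there is a set of at most $4N$ real points with the following property. If a bounded open interval $J$ avoids this set, then $f^{-1}|_J$ extends to a univalent function on the complex disc with diameter $J$.*

For $w=a+ib$, let $\omega(w,\cdot)$ be the Cauchy distribution with centre $a$ and scale $|b|$. For $b=0$ it is the point mass at $a$. When $w$ is not real, $\pi\omega(w,J)$ is the angle under which $J$ is seen from $w$, and it is harmonic in $w$. For $0\le t<1$ put
$$D_t(J)=\{w\in\mathbb C:\omega(w,J)>t\}.$$
This domain is a Möbius image of a sector, so it is simply connected. The domain $D_{1/2}(J)$ is the disc with diameter $J$.

To a layer $g$ we attach a measure $\mu_g$. It is the sum of $\omega(v,\cdot)$ over the finite complex critical values $v$ of each rational piece, plus a unit mass at the image of each knot. A rational function of degree $m$ has at most $2m-2$ critical values. So $\mu_g$ has mass at most twice the size of $g$.

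**Lemma 1.** *If $\alpha=\mu_g(J)<1$, then $\psi=g^{-1}|_J$ extends univalently to $D_\alpha(J)$, and*
$$\psi(D_t(J))\subseteq D_{t-\alpha}(\psi(J))\qquad(\alpha\le t<1).$$

*Proof.* The interval $J$ contains no image of a knot, so $g$ is a single rational function on $\psi(J)$. We keep the name $g$ for this function. Each of its finite critical values has $\omega(v,J)\le\alpha$ and so lies outside $D_\alpha(J)$. By the covering property, $\psi$ extends meromorphically to $D_\alpha(J)$ with $g\circ\psi=\mathrm{id}$. In particular, it is injective.

Since $g$ preserves $\mathbb R\cup\{\infty\}$, the value $\psi(w)$ is finite and nonreal whenever $w$ is nonreal. Since $\psi'>0$ on $J$, the upper half of $D_\alpha(J)$ is mapped into the upper half-plane. On this upper half, consider the bounded harmonic function
$$\omega(\psi(w),\psi(J))-\omega(w,J)+\alpha .$$
It tends to $\alpha$ on $J$. Its lower limit is nonnegative on the rest of the boundary, where $\omega(w,J)\to\alpha$. The endpoints of $J$ and $\infty$ are possible exceptions, but finitely many points do not affect the maximum principle for bounded functions. So the function is nonnegative. Reflection handles the lower half. ∎

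*Proof of Theorem 3.* Write $f=g_L\circ\dots\circ g_1$ and set
$$\mu=\sum_i(g_L\circ\dots\circ g_{i+1})_\#\,\mu_{g_i}.$$
This measure has mass at most $2N$. Cut the line at its quantiles of levels $\frac12,1,\frac32,\dots$. There are at most $4N$ cuts, and an open interval $J$ avoiding them has $\mu(J)\le\frac12$.

Put $J_L=J$ and $J_{i-1}=g_i^{-1}(J_i)$. Then $\sum_i\mu_{g_i}(J_i)=\mu(J)\le\frac12$. Starting from $D_{1/2}(J)$, we can therefore apply Lemma 1 to $g_L,\dots,g_1$ in turn. ∎

### 4.2. The power of depth

Call a real map $g$ on a compact interval $I$ **$n$-tame** if $|I|\le n$, if $g'\ge1/n$ on $I$, and if $g$ extends holomorphically to the complex $1/n$-neighbourhood of $I$ with $|g'|\le n$.

**Theorem 4.** *Let $n\ge2$. Let $f:I\to\mathbb R$ be a composition of at most $n$ maps, each $n$-tame on the image of $I$ under the preceding ones. Then some word $F$ of length $\mathrm{poly}(n)$ satisfies $\|F-f\|_{C^1(I)}\le e^{-n}$.*

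The proof is in Appendix A. It first builds a continuous family of words that has only inverse polynomial accuracy, but has it on a complex domain. Brouwer's theorem then selects a member whose low Chebyshev coefficients are exactly right. Analyticity makes the remaining error exponentially small.

### 4.3. A common description of the models

Fix $\eta=10^{-4}$. A positive function $p$ is **flat** on $J=[a,a+\ell]$ if it extends holomorphically to the disc $|z-a|<8\ell$ and
$$|p(z)-p(x)|\le\eta\,p(x)\qquad(x\in J,\ |z-a|<8\ell).$$
Flatness is preserved by positive combinations, restriction to subintervals, and increasing affine changes of variable.

An **$(N,A)$-patchwork** is a density bounded by $A$ that is supported on at most $N$ intervals in $[-A,A]$ with disjoint interiors, and is flat on each. We call these intervals *tiles*.

**Proposition 1.** *Let $A\ge\max(N,8)$ and let $p$ be a univariate density in $\mathcal M_N$ or $\mathcal R_N^\pm$. There are an $(N\log^CA,A^C)$-patchwork $\nu$ and a Borel set $Z$ of Lebesgue measure at most $1/A$ such that*
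$$\int_{[-A,A]\setminus Z}(p-\nu)_+\le 1/A .$$

**Proposition 2.** *Let $A\ge\max(N,8)$ and $L\ge N\log^CA$. Every $(N,A)$-patchwork is within total variation $1/A$ of a member of each of $\mathcal M_L$, $\mathcal D_L^+$ and $\mathcal D_L^-$.*

Both are proved in Appendix B, using Theorems 3 and 4 respectively.

*Proof of Theorem 1.* Put $A=8dNB/\varepsilon$. Choose a countable $L^1$-dense subset $\{p^{(i)}\}$ of the univariate family $\mathcal A_N$. Proposition 1 gives patchworks $\nu^{(i)}$ and sets $Z^{(i)}$. Proposition 2 gives $\tilde p^{(i)}\in\mathcal B_{N'}$ within total variation $1/A$ of $\nu^{(i)}$.

Let $p=\prod_jp_j\in\mathcal A_N$. For each $j$ and $x_{<j}$, take the least $i$ with $\|p_j(\cdot\mid x_{<j})-p^{(i)}\|_1\le1/A$. This is a Borel choice. Put $\tilde p_j(\cdot\mid x_{<j})=\tilde p^{(i)}$ and $G_j(x_{<j})=[-A,A]\setminus Z^{(i)}$. Then $\tilde p=\prod_j\tilde p_j$ lies in $\mathcal B_{N'}$, and
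$$\int_{G_j}(p_j-\tilde p_j)_+\,dx_j\le3/A.$$

Let $G=\{x:x_j\in G_j(x_{<j})\text{ for all }j\}$. Since $q$ is $B$-bounded, $q(G^c)\le2dB/A$. Telescoping gives
$$(p-\tilde p)_+\le\sum_j(p_j-\tilde p_j)_+\prod_{k\ne j}p_k,$$
and hence $\int_G(p-\tilde p)_+\le3d/A$. Therefore
$$\int\min(q,\tilde p)\ge\int\min(q,p)-\frac{2dB+3d}{A}\ge\int\min(q,p)-\varepsilon .$$
The claim follows from $\mathsf{TV}(q,p)=1-\int\min(q,p)$. ∎

For $d=1$, stopping this argument after Proposition 1 gives the following fact.

> **(∗)** If $q$ is $B$-bounded and $p\in\mathcal A_N$, then some patchwork $\nu$ with at most $N\log^C(8NB/\varepsilon)$ tiles has $\mathsf{TV}(q,\nu)\le\mathsf{TV}(q,p)+\varepsilon$.

## 5. Consequences

### 5.1. Deep versus wide flows

By Theorem 1, a block of degree $n$ can be replaced by a nearly linear number of cubics. The next result shows that no efficient reverse simulation exists and that the linear cost is necessary.

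**Theorem 5.** *Let $0<\varepsilon\le1/100$ and $\Delta=\sqrt{8\log(1/\varepsilon)}$, and put*
$$q_1=\tfrac12\mathcal N(-\Delta,1)+\tfrac12\mathcal N(\Delta,1),\qquad q_2=\tfrac12\mathcal N(0,1)+\tfrac12\mathcal N(0,\varepsilon^2).$$
*In either direction, $\log^C(1/\varepsilon)$ cubics approximate each of these targets within total variation $\varepsilon$. Moreover:*

*(a) If $p\in\mathcal W_n^+$ and $\mathsf{TV}(q_1,p)\le\varepsilon$, then $n\ge1/(10\varepsilon)$.*

*(b) If $p\in\mathcal W_n^-$ and $\mathsf{TV}(q_2,p)\le1/100$, then $n\ge1/(5\varepsilon)$.*

*(c) For every large $n$ there is $q\in\mathcal W_{2n+1}^-$ with $\mathsf{TV}(q,\mathcal R_N^\pm)\ge c$ whenever $N\le n/\log^Cn$.*

*Proof.* Both targets are $(1/\varepsilon)$-bounded and lie in $\mathcal M_2$, so Theorem 1 gives the first claim. In (a) and (b), let $f$ be the polynomial defining $p$.

(a) Comparing distribution functions gives $|f|\le2\Delta$ on $[-2,2]$ and $f([-1,1])\supseteq[-\Delta,\Delta]$. By Bernstein's inequality, $f'\le2n\Delta/\sqrt3$ on $[-1,1]$. So $p$ gives $[-\Delta/2,\Delta/2]$ mass at least $\gamma(1)\sqrt3/(2n)\ge1/(5n)$. Its mass under $q_1$ is at most $e^{-\Delta^2/8}=\varepsilon$. Hence $1/(5n)\le2\varepsilon$.

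(b) Comparing masses of intervals gives $|f|\le1.5$ on $[-1,1]$ and $f(\varepsilon)-f(-\varepsilon)\ge0.33\sqrt{2\pi}>0.8$. Bernstein's inequality gives $f'\le2n$ on $[-\varepsilon,\varepsilon]$. Hence $4n\varepsilon\ge0.8$.

(c) Let $T_n$ be the Chebyshev polynomial, $f(x)=\int_0^xT_n^2$, and $q=(\gamma\circ f)T_n^2$. For $x\ge1$ we have $f(x)\ge x-1$, and Markov's inequality gives $f'(x)\le(2n+1)^2f(x)$. So $q$ is $O(n^2)$-bounded.

Consecutive zeros of $T_n$ bound at least $n/4$ intervals in $[-\frac12,\frac12]$. On each of them, $q$ has $L^1$ distance at least $c/n$ from zero and from every flat function. If a patchwork has at most $n/16$ tiles, half of these intervals contain no endpoint of a tile in their interior. The patchwork is then at distance at least $c$ from $q$. Now apply (∗) with a small constant accuracy. ∎

A word of length $L$ has degree at most $3^L$. So part (b) also shows that the dependence on $\log B$ cannot be removed from Theorem 1.

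### 5.2. Rates of approximation and estimation

Write $\mathbb B^s$ for the Besov space $B^s_{\tau,\tau}[0,1]$ with $\tau=1/(s+1)$. Let $\sigma_{N,r}(q)$ be the best $L^1[0,1]$ error of piecewise polynomials with $N$ free pieces of degree less than $r$. We use the theorem of Petrushev (1988; see DeVore and Lorentz, 1993, Ch. 12). It states that, for $0<s<r$,
$$q\in\mathbb B^s\iff\sum_N N^{-1}\big(N^s\sigma_{N,r}(q)\big)^\tau<\infty .$$

**Corollary 1.** *For every bounded density $q$ supported in $[0,1]$, and either direction,*
$$\sup\{s>0:\mathsf{TV}(q,\mathcal D_L^\pm)=O(L^{-s})\}=\sup\{s>0:q\in\mathbb B^s\},$$
*with $\sup\emptyset=0$.*

*Proof.* Constants here may depend on $q,s,r$. Suppose $q\in\mathbb B^s$ and $r>s$. Then $\sigma_{N,r}(q)=O(N^{-s})$. Taking the positive part of an approximant and normalizing gives a piecewise polynomial density $p$ with $O(N)$ pieces and error $O(N^{-s})$.

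Cut each nonzero piece at the real parts of its roots. On a resulting interval $J$, the factorization of $p$ shows that $p$ is flat on every $I$ with $|I|\le c_r\operatorname{dist}(I,\partial J)$. The tiling in Appendix B.1 therefore gives Proposition 1 for $p$. The proof of Theorem 1 then gives error $O(N^{-s})$ with $O(N\log^CN)$ cubics.

Conversely, suppose $\mathsf{TV}(q,\mathcal D_L^\pm)=O(L^{-s})$. By (∗), patchworks with $O(L\log^CL)$ tiles achieve error $O(L^{-s})$. Split each tile into $k=\lceil L^{s/r}\rceil$ equal parts and use Taylor polynomials of degree less than $r$. This adds error $O(k^{-r})$. So $q\in\mathbb B^{s'}$ for every $s'<s/(1+s/r)$. Let $r\to\infty$. ∎

**Corollary 2.** *Let $q\le B$ be a density on $[0,1]$. Using $N\varepsilon^{-2}\log^C(8NB/\varepsilon)$ samples and arithmetic operations, one can compute a piecewise polynomial $h$ such that, with probability at least $9/10$,*
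$$\|q-h\|_1\le4\inf_{p\in\mathcal R_N^+\cup\mathcal R_N^-}\|q-p\|_1+\varepsilon.$$

*Proof.* Acharya et al. (2017, Theorem 1) give this guarantee against piecewise polynomials with $t$ pieces of degree $k$. They use $O(t(k+1)/\varepsilon^2)$ samples, and time nearly linear in that number times $\mathrm{poly}(k+1)$. By (∗) and Taylor expansion on each tile, $t=N\log^C(8NB/\varepsilon)$ and $k=O(\log(8/\varepsilon))$ suffice. ∎

## 6. Conclusion

Up to polylogarithmic factors, one cubic block is worth one Gaussian component. Deep SOS flows therefore match wide ones on all bounded targets and far outperform them on simple mixtures. Their exponential degree gives no further gain.

Several questions remain. We have not optimized the exponent of the logarithm, and the words we construct are not claimed to be found by gradient descent. We have not proved Theorem 2 for simulation by normalizing stacks. It would also be useful to account for the cost of the conditioners.

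---

# Supplementary Material

We repeatedly use the following form of the inverse function theorem. If $g$ is holomorphic on $|z-x|<r$ and $|g'(z)/g'(x)-1|\le\frac12$ there, then $g$ is injective and its image contains the disc of radius $r|g'(x)|/2$ about $g(x)$. Together with Cauchy's estimates, this turns polynomial bounds on $g'$ and $1/g'(x)$ into local inverses on discs of inverse polynomial radius. For an increasing real map, these local inverses glue along the real interval by the identity theorem.

## A. Proof of Theorem 4

Words are preserved by conjugation with increasing affine maps. Such maps can also be absorbed into adjacent cubics.

**Lemma 2.** *There are words of length at most five with $X^\pm(y)=y\pm y^3+O(y^4)$ and $Y(y)=y-y^5+O(y^6)$.*

*Proof.* Take $X^+=y+y^3$. The polynomials $u_\pm=y\pm3y^2+3y^3$ are cubics, since $u_\pm'=(1\pm3y)^2$. Direct expansion gives
$$u_\mp\circ u_\pm=y-12y^3\mp18y^4+54y^5+O(y^6).$$
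The composition of these two words is $y-24y^3+540y^5+O(y^6)$. Following it by $y+24y^3$ gives $y-1188y^5+O(y^6)$. Conjugation by dilations now yields $X^-$ and $Y$. ∎

Conjugating by further dilations gives words
$$X_\tau^\pm(y)=y\pm\tau y^3+O(\tau^{3/2}|y|^4),\qquad Y_t(y)=y-ty^5+O(t^{5/4}|y|^6). \tag{1}$$
These estimates hold for complex $y$ with $\tau|y|^2\le1$ and $t|y|^4\le1$, respectively. With $Y_0=\mathrm{id}$, the coefficients of $Y_t$ are continuous in $t\ge0$.

The next lemma produces a vector field with a prescribed pair of poles. Write
$$K_\zeta(x)=\frac1{\zeta-x}+\frac1{\bar\zeta-x}.$$

**Lemma 3.** *Let $M\ge2$ and $\zeta=a+ib$, with $|\zeta|\le M$ and $b\ge1/M$. Let $\Omega$ be the set of complex $x$ with $|x|\le M$ at distance at least $1/M$ from the rays $\{a+iy:|y|\ge b\}$. For $0<\delta\le M^{-C}$ there are words $G_t$, $0\le t\le\delta$, of length at most $\delta^{-3}$ and continuous in $t$, such that*
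$$|G_t(x)-x-tK_\zeta(x)|\le\mathrm{poly}(M)\,\delta^{5/4}\qquad(x\in\Omega).$$

*Proof.* Translate so that $a=0$. The flow of the field $-y^3$ is
$$h_s(x)=x(1+2sx^2)^{-1/2},\qquad h_s'(x)=(1+2sx^2)^{-3/2}.$$
For $0\le s\le s_*=1/(2b^2)$ it is holomorphic off the rays.

For $s>0$, the two factors of $1+2sx^2$ are $1\pm x/(i\beta)$, where $\beta=(2s)^{-1/2}\ge b$. On the $1/(2M)$-neighbourhood of $\Omega$, each has modulus at most $1+3M^2$. Each has modulus at least $\frac12$ if $\beta\ge6M$, and at least $1/(12M^2)$ otherwise. So $h_s$, $h_s'$ and $1/h_s'$ are bounded by $\mathrm{poly}(M)$ there.

Let $x$ be within $1/(4M)$ of $\Omega$, and let $\tau,t\le M^{-C}$. By (1) and local inversion, whenever both times lie in $[0,s_*]$,
$$X_\tau^\mp(h_s(x))=h_{s\pm\tau}(x')\quad\text{with }|x'-x|\le\mathrm{poly}(M)\tau^{3/2}.$$
Since $h_{s_*}^5/h_{s_*}'=x^5/(1+x^2/b^2)$, we likewise have
$$Y_t(h_{s_*}(x))=h_{s_*}(x'')\quad\text{with }x''=x-\frac{t\,x^5}{1+x^2/b^2}+O(\mathrm{poly}(M)t^{5/4}).$$

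Take $k=\lceil s_*\delta^{-5/2}\rceil$ and $\tau=s_*/k$. Apply these identities successively along the word $(X_\tau^+)^{\circ k}\circ Y_t\circ(X_\tau^-)^{\circ k}$, starting in $\Omega$. The $X$-steps move the argument of $h_s$ by at most $\mathrm{poly}(M)\delta^{5/4}$ in total, and the $Y$-step moves it by at most $\mathrm{poly}(M)t$. So it stays in the permitted neighbourhood. The word therefore equals
$$x-t\Big(b^2x^3-b^4x+\frac{b^6x}{x^2+b^2}\Big)+O\big(\mathrm{poly}(M)(t^{5/4}+\delta^{5/4})\big).$$

Follow it by $x+t(b^2x^3-b^4x)$, which is a cubic for small $t\ge0$. Since $K_\zeta(x)=-2x/(x^2+b^2)$, the result is $x+\frac12tb^6K_\zeta(x)$, with an error of the same form. Finally, replace $t$ by $2t/b^6$. ∎

Let $E_\rho$ be the closed region bounded by the ellipse $\{\frac12(w+w^{-1}):|w|=\rho\}$.

**Lemma 4.** *Let $m\ge n\ge2$ and $\rho=1+1/n$. There is $\delta=m^{-C}$ with the following property. Let $f$ be holomorphic near $E_\rho$ and real on the real axis, with $|f-\mathrm{id}|\le\delta/6$ on $E_\rho$. Then some word of length $\mathrm{poly}(m)$ is within $\mathrm{poly}(m)\rho^{-m/2}$ of $f$ on $E_{\sqrt\rho}$.*

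*Proof.* For $x=\frac12(w+w^{-1})$, put $e_k(x)=(w^k-w^{-k})/(w-w^{-1})$. These are the Chebyshev polynomials of the second kind, and $|e_k|\le kr^k$ on $E_r$. A function $u$ holomorphic near $E_\rho$ has an expansion $\sum_{k\ge1}[u]_ke_k$, obtained from the Laurent series of $u(x)(w-w^{-1})$. Cauchy's estimate gives
$$|[u]_k|\le3\rho^{-k}\sup_{E_\rho}|u|. \tag{2}$$

*Step 1: positive combinations of kernels.* Let $R=\rho(1+1/m)$ and $P=C_0m^2$, for a large integer constant $C_0$. For $1\le j\le P$, put $\theta_j=(j-\frac12)\pi/P$ and $\zeta_j=\frac12(Re^{i\theta_j}+R^{-1}e^{-i\theta_j})$. The generating function of the $e_k$ gives
$$K_{\zeta_j}=4\sum_{\ell\ge1}R^{-\ell}\cos(\ell\theta_j)\,e_\ell\quad\text{on }E_\rho .$$
Consider the box $\mathcal Q=\{v\in\mathbb R^m:|v_k|\le\delta\rho^{-k}\}$. For $v\in\mathcal Q$ define
$$t_j(v)=\frac1{2P}\sum_{k=1}^mR^k\big(|v_k|+v_k\cos k\theta_j\big).$$
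Then $0\le t_j\le3m\delta/P\le\delta$.

We have $\sum_j\cos\ell\theta_j=0$ for $0<\ell<2P$. So the $\ell$-th coefficient of $\sum_jt_jK_{\zeta_j}$ is $v_\ell$ for $\ell\le m$, and zero for $m<\ell\le P$. On $E_\rho$ the remaining terms contribute at most
$$12m\delta\sum_{\ell>P}\ell(1+1/m)^{-\ell}\le\delta/12 .$$

*Step 2: a continuous family of words.* The vertical rays from $\zeta_j$ and $\bar\zeta_j$ lie outside the interior of $E_R$. They are therefore at distance at least $c/m^2$ from $E_\rho$. Also $\operatorname{Im}\zeta_j\ge c/m^3$. So Lemma 3 applies with $M=\mathrm{poly}(m)$ on a $c/m^2$-neighbourhood of $E_\rho$.

Let $F_v$ be the composition of the $P$ words that it provides for the pairs $(\zeta_j,t_j(v))$. The kernels and their derivatives are bounded by $\mathrm{poly}(m)$ on that neighbourhood, and the total displacement is at most $\mathrm{poly}(m)\delta$. Hence, on $E_\rho$,
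$$F_v=\mathrm{id}+\sum_jt_jK_{\zeta_j}+O(\mathrm{poly}(m)\delta^{5/4}).$$
Choose $\delta=m^{-C}$ so that the last term is at most $\delta/12$. Then $F_v$ has length $\mathrm{poly}(m)$ and
$$F_v=\mathrm{id}+\sum_{k\le m}v_ke_k+r_v,\qquad\sup_{E_\rho}|r_v|\le\delta/6,$$
with $r_v$ continuous in $v$.

*Step 3: exact matching.* By (2), the continuous map $v\mapsto([f-\mathrm{id}-r_v]_k)_{k\le m}$ sends $\mathcal Q$ into itself. By Brouwer's theorem it has a fixed point $v$. For this $v$,
$$f-F_v=\sum_{k>m}[f-\mathrm{id}-r_v]_k\,e_k .$$
On $E_{\sqrt\rho}$ this is at most $\delta\sum_{k>m}k\rho^{-k/2}\le\mathrm{poly}(m)\rho^{-m/2}$ in modulus. ∎

*Proof of Theorem 4.* Let $g$ be one of the tame factors, on an interval $J$. After translations we may assume $0\in J$ and $g(0)=0$. Put $g_t=(1-t)\mathrm{id}+tg$ for $0\le t\le1$. Each $g_t$ is $n$-tame, so $g_t^{-1}$ extends to a neighbourhood of $g_t(J)$ of inverse polynomial radius.

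For an integer $Q$, write $g$ as the composition of the $Q$ steps
$$g_{(i+1)/Q}\circ g_{i/Q}^{-1}=\mathrm{id}+Q^{-1}(g-\mathrm{id})\circ g_{i/Q}^{-1}.$$
There is $r=n^{-C}$, independent of $Q$, such that each step is within $\mathrm{poly}(n)/Q$ of the identity, in value and derivative, on the $r$-neighbourhood of its interval. Over all factors there are at most $nQ$ steps. The product of their Lipschitz bounds $1+\mathrm{poly}(n)/Q$ is at most some $\Lambda=e^{\mathrm{poly}(n)}$, which is also independent of $Q$.

Enlarge each interval by $r/2$ at both ends and rescale it to $[-1,1]$. For a suitable $n_1=\mathrm{poly}(n)$ and $\rho=1+1/n_1$, the region $E_\rho$ corresponds to a subset of the $r$-neighbourhood. The region $E_{\sqrt\rho}$ covers an $r'$-neighbourhood, where $r'\ge n^{-C}$.

Given $m\ge n_1$, take $Q=\mathrm{poly}(m)$ large enough for Lemma 4 to apply to every step. Each step is then approximated on its $r'$-neighbourhood, within $\xi=\mathrm{poly}(m)e^{-m/(4n_1)}$, by a word of length $\mathrm{poly}(m)$.

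Let $F$ be the composition of these words. If $nQ\Lambda\xi<r'/2$, induction over the steps gives $|F-f|\le nQ\Lambda\xi$ on the $r'/(2\Lambda)$-neighbourhood of $I$. Cauchy's estimate then gives $|F'-f'|\le2nQ\Lambda^2\xi/r'$ on $I$. A sufficiently large $m=\mathrm{poly}(n)$ meets the condition and makes the total error at most $e^{-n}$. ∎

## B. Proofs of the propositions

### B.1. From models to patchworks

*Proof of Proposition 1.* Let $\lambda=\sqrt{2\log(2A)}$, so that $\gamma$ has mass at most $1/(2A)$ outside $[-\lambda,\lambda]$.

It suffices to find a function $0\le\nu_0\le p$ with two properties:

- It is supported on at most $N_1=CN\log^2A$ tiles and is flat on each.
- Apart from a set of Lebesgue measure $1/(2A)$, the mass of $p-\nu_0$ in $[-A,A]$ is at most $1/A$.

Indeed, intersect the tiles with $[-A,A]$ and add those shorter than $1/(2AN_1)$ to the exceptional set. Normalizing what remains only increases it. By flatness, the result is bounded by $4AN_1$. If nothing remains, take $\nu$ uniform on $[0,1]$.

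*Mixtures.* Truncate each component $\mathcal N(\mu,s^2)$ to $[\mu-s\lambda,\mu+s\lambda]$. Divide this window into $O(\lambda^2)$ intervals of length at most $cs/\lambda$. The component is flat on each. Let $\nu_0$ be the weighted sum of the truncated components, with tiles from the common refinement of the $N$ subdivisions.

*A tiling.* Let $J$ be a bounded open interval and $\theta=c/\lambda^2$. After removing end segments of length $\beta$, we can tile $J$ by $O(\theta^{-1}\log(2+|J|/\beta))$ intervals $I$ with $|I|\le\theta\operatorname{dist}(I,\partial J)$.

Suppose $\psi$ is increasing on $J$ and univalent on the disc with diameter $J$. Koebe's distortion theorem, applied on the largest subdisc centred at $x\in I$, gives
$$\Big|\frac{\psi'(w)}{\psi'(x)}-1\Big|\le C\theta,\qquad|\psi(w)-\psi(x)|\le C\theta|\psi(J)|\qquad(|w-x|\le40|I|). \tag{3}$$
Below, $f$ is the stack, $\psi=f^{-1}$ and $\beta=c/(NA)$. In both cases $\nu_0$ is the restriction of $p$ to the tiles.

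*Generative stacks.* Here $p=(\gamma\circ\psi)\psi'$. Cut $[-A,A]\cap f([-\lambda,\lambda])$ at the points of Theorem 3, and tile each of the $O(N)$ resulting intervals. On them $|\psi|\le\lambda$, so (3) gives $|\psi(w)^2-\psi(x)^2|\le C\theta\lambda^2$. For small $c$, the density $p$ is therefore flat on every tile. The end segments form the exceptional set.

*Normalizing stacks.* Here $p=(\gamma\circ f)f'$. Cut $[-\lambda,\lambda]$ at the points of Theorem 3 and tile the resulting intervals. The end segments have total Gaussian mass at most $1/(2A)$.

By (3) and local inversion, $f$ extends to the disc of radius $9|\psi(I)|$ about each point of $\psi(I)$. On that disc $f'$ changes by a factor $1+O(\theta)$, and $f$ changes by at most $40|I|\le40\theta\lambda$. So $p$ is flat on the intervals $\psi(I)$, which we take as tiles. ∎

### B.2. From patchworks to cubic flows

For $n\ge2$, let $\Sigma_n=\{z:|\operatorname{Im}z|<(1+|\operatorname{Re}z|)/n\}$. This domain is star-shaped about $0$. An **$n$-bend** is a holomorphic map $g$ on $\Sigma_n$, real on $\mathbb R$, with $g(0)=0$ and $|g'-1|\le1/50$. Its **kink** $\hat g$ is the identity on $(-\infty,0]$ and equals $g$ on $[0,\infty)$. Write
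$$\|u\|_A=\sup_{[-A,A]}|u|+\int_{-A}^A|u'|.$$

**Lemma 5.** *For every $n$-bend $g$ and $A\ge2$, some word $F$ of length $\mathrm{poly}(n+\log A)$ has $\|F-\hat g\|_A\le1/A$.*

*Proof.* Choose an integer $k=O(\log A)$ with $\delta=2^{-k}A\le c/A$. Smooth the kink by setting
$$\chi(x)=\tfrac12\Big(1+\frac{x}{\sqrt{x^2+\delta^2}}\Big),\qquad f=\mathrm{id}+\chi\cdot(g-\mathrm{id}).$$
On $\mathbb R$ we have
$$|\chi-\mathbf 1_{x>0}|\le\min(1,\delta^2/x^2),\qquad|\chi'|\le\delta^2(x^2+\delta^2)^{-3/2},\qquad|g(x)-x|\le|x|/50.$$
These give $\|f-\hat g\|_A\le C\delta\le1/(2A)$ and $|f'-1|\le1/25$.

In the coordinate $x=\delta\sinh y$, the map $f$ becomes
$$\tilde f(y)=\operatorname{arsinh}\big((1+u(y))\sinh y\big),\qquad u(y)=\frac1{1+e^{-2y}}\Big(\frac{g(\delta\sinh y)}{\delta\sinh y}-1\Big).$$
On the strip $|\operatorname{Im}y|<1/(10n)$ we have $\delta\sinh y\in\Sigma_n$, so $u$ is holomorphic and $|u|\le1/50$. The segment from $\sinh y$ to $(1+u)\sinh y$ lies in $\Sigma_2$. There $\operatorname{arsinh}$ is holomorphic, with $|\operatorname{arsinh}'w|\le C/(1+|w|)$. Hence $|\tilde f-\mathrm{id}|\le C$ on the strip, and $|\tilde f'|\le Cn$ on the strip of half the width. On the real line,
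$$\tilde f'(y)=f'(x)\sqrt{\frac{x^2+\delta^2}{f(x)^2+\delta^2}}\ge\frac12 .$$

Let $\sigma(y)=\operatorname{arsinh}(2\sinh y)$. Both $\sigma$ and $\sigma^{-1}(y)=\operatorname{arsinh}(\frac12\sinh y)$ have bounded derivative on a fixed strip, and derivative in $[\frac12,2]$ on $\mathbb R$. For $x\in[-1,1]$,
$$f(Ax)/A=\big(\sinh\circ\,(\sigma^{-1})^{\circ k}\circ\tilde f\circ\sigma^{\circ k}\circ\operatorname{arsinh}\big)(x).$$
All intermediate intervals have length $O(k)$. So this is a composition of $2k+3$ maps that are $O(n+k)$-tame. Apply Theorem 4 and rescale. ∎

**Lemma 6.** *Let $\nu$ be supported in $[-A,A]$, and suppose the density $q=\hat g_\#\nu$, as a function on $\mathbb R$, has variation at most $V$. Then every word $F$ satisfies $\mathsf{TV}(F_\#\nu,q)\le2V\|F-\hat g\|_A$.*

*Proof.* Pulling back by $F$ gives
$$\mathsf{TV}(F_\#\nu,q)=\int_{-A}^A\big(q(\hat g)\hat g'-q(F)F'\big)_+\le\int_{-A}^A|q(\hat g)-q(F)|\,\hat g'+V\int_{-A}^A|\hat g'-F'|.$$
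Let $s=\sup_{[-A,A]}|F-\hat g|$. The first term on the right is at most $\int\operatorname{osc}(q;[y-s,y+s])\,dy\le2sV$. ∎

**Lemma 7.** *Let $p$ be a flat density on $[0,1]$ and $m\ge2$. There is a map $G$ with $G(1)=1$ and $\|G'-p\|_{L^1[0,1]}\le C2^{-m}$ such that $G$, $G(1+\cdot)-1$ and their inverses are $O(m)$-bends.*

*Proof.* We have $|p-1|\le\eta$ on $|z|<8$. Take the Taylor polynomial of $p-1$ of degree less than $m$, and adjust its constant term so that its integral over $[0,1]$ vanishes. Let $P$ be its primitive with $P(0)=P(1)=0$. The $k$-th coefficient of $P'$ is at most $2\eta8^{-k}$ in modulus. With $W=\max(1,|z|/3)$, this gives
$$|P'(z)|,\ |P(z)/z|\le4\eta W^m .$$

To extend $P$ with a small derivative, put
$$b(z)=\frac1{1+z^{2m}},\qquad\vartheta(z)=\int_2^3b(z/s)\,ds,\qquad G=\mathrm{id}+P\vartheta .$$
If $z\in\Sigma_{20m}$ and $|z|\ge\frac12$, then $\operatorname{Re}z^{2m}\ge0$. So $|b(z)|\le2\max(1,|z|)^{-2m}$ throughout $\Sigma_{20m}$. Integration by parts gives
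$$z\vartheta'(z)=\vartheta(z)+2b(z/2)-3b(z/3).$$
Thus $|\vartheta|\le2W^{-2m}$ and $|z\vartheta'|\le12W^{-2m}$. It follows that $|G'-1|\le56\eta<1/100$ on $\Sigma_{20m}$. On $[0,1]$ we have $|1-\vartheta|\le4^{-m}$ and $|\vartheta'|\le2m4^{-m}$, which gives the $L^1$ estimate.

Since $1+\Sigma_{2n}\subseteq\Sigma_n$, the shifted map obeys the same derivative bound on $\Sigma_{40m}$. Finally, $\Sigma_n$ contains the disc of radius $(1+|x|)/(2n)$ about each real $x$. Local inversion on these discs extends the inverse of either map to $\Sigma_{320m}$, with derivative within $1/99$ of $1$. ∎

*Proof of Proposition 2 for $\mathcal D^\pm$.* We connect the patchwork to a uniform density by $O(N\log A)$ affine conjugates of kinks, and then replace each kink by a word.

*Preparation.* Let $\xi=c/A$. Make the following changes, renormalizing where needed.

1. Discard tiles shorter than $\xi/(AN)$.
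2. Shrink each remaining tile, with its mass, about its centre by the factor $1-\xi$.
3. Regard the gaps between consecutive tiles as tiles of uniform shape, and add mass $\xi/(2N)$ to every tile without changing its shape.
4. Replace the shape on each tile by the density $G'$ of Lemma 7, with $m=O(\log A)$.

These changes cost $O(\xi)$ in total variation. The new density has at most $2N$ contiguous tiles, whose lengths and masses lie in $[A^{-C},A^C]$.

*Flattening the tiles.* Choose affine coordinates in which a given tile is $[0,1]$. Apply $\hat G$, and then apply the inverse of the kink at $1$ associated with $G(1+\cdot)-1$. The composition is $G$ on $[0,1]$ and the identity elsewhere. It makes the density constant on this tile and leaves the other tiles unchanged. Do this for every tile.

*Equalizing the heights.* Visit the breakpoints from left to right. At each one, stretch the half-line to its right so that the two adjacent heights agree. The stretching factor lies in $[A^{-C},A^C]$. So the stretch is a composition of $O(\log A)$ equal kinks of linear bends $sx$, with $|s-1|\le1/100$. The final density is uniform, and an affine map sends it to the uniform density on $[0,1]$.

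*Replacing the kinks.* Every intermediate density has variation $\mathrm{poly}(A)$ and is supported within $\mathrm{poly}(A)$ of the current kink, also in the rescaled coordinates. In the flattening stage this follows from $|G'-1|\le1/100$ and Cauchy's bound $|G''|\le Cm$ on $\mathbb R$. In the equalizing stage, the accumulated stretch of a tile always lies between ratios of the original heights.

By Lemmas 5 and 6, each kink can therefore be replaced by a word of length $\log^CA$, with error at most $cA^{-3}$ on its exact input density. Bijections preserve total variation, so these errors add. The inverse kinks obey the same bounds. We obtain two words of length $N\log^CA$, one carrying the patchwork to the uniform density and one carrying the uniform density to the patchwork, each with error $O(\xi)$.

By the mixture case of Appendix B.1, $\gamma$ is itself within $O(\xi)$ of a patchwork with $\log^CA$ tiles. So it is connected to the uniform density in both directions as well. Concatenation gives words $F,\tilde F$ with $\mathsf{TV}(F_\#\gamma,\nu)\le1/A$ and $\mathsf{TV}(\tilde F_\#\nu,\gamma)\le1/A$, where $\nu$ is the given patchwork. These are the required members of $\mathcal D_L^+$ and $\mathcal D_L^-$. ∎

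### B.3. From patchworks to Gaussian mixtures

*Proof of Proposition 2 for $\mathcal M$.* It suffices to approximate a flat density $p$ on $[0,1]$ within $\mathrm{poly}(m)e^{-m/4}$ using $\mathrm{poly}(m)$ Gaussians. We then take $m=O(\log A)$ on each tile. We treat the shape and the edges separately and multiply the results.

*The shape.* Let $P$ be the Taylor polynomial of $p$ of degree $m$. Put $\tilde P(t)=\mathbb E\,P(t+i\xi/\sqrt m)$, where $\xi$ is standard normal. This is a real polynomial, and its convolution with $\mathcal N(0,1/m)$ is $P$. Since $\|\xi\|_{L^k}\le\sqrt m$ for $1\le k\le m$,
$$|\tilde P(t)-1|\le\eta\sum_{k\le m}\Big(\frac{|t|+1}{8}\Big)^k\le2\eta\max\Big(1,\frac{|t|+1}4\Big)^m .$$
In particular, $\frac12\le\tilde P\le2$ on $[-3,3]$. Define
$$V(x)=\int_{-3}^3\tilde P(t)\,\mathcal N(x;t,1/m)\,dt .$$
Then $0\le V\le2$. For $x\in[0,1]$, the omitted part of the convolution is at most
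$$C\sqrt m\int_0^\infty e^{mu/4-m(2+u)^2/2}\,du.$$
Hence $|V-p|\le Ce^{-m}$ on $[0,1]$.

*The edges.* Let $\kappa=\int_{1/2}^2e^{-m(u-1)^2}\,du/u\ge c/\sqrt m$, and put
$$H(x)=\frac1\kappa\int_{-m}^3\exp\big(-m(xe^{-y}-1)^2\big)\,dy .$$
Then $0\le H\le Cm^{3/2}$. For $x\le0$ the integrand is at most $e^{-m}$. For $2e^{-m}\le x\le10$, the variable $u=xe^{-y}$ sweeps all of $[\frac12,2]$, and the integrand is at most $e^{-m/4}$ outside that range. In both cases $|H(x)-\mathbf 1_{x>0}|\le Cm^{3/2}e^{-m/4}$. So $H(x)H(1-x)V(x)$ is within $\mathrm{poly}(m)e^{-m/4}$ of $p\mathbf 1_{[0,1]}$ in $L^1[-5,5]$.

*Discretization.* The $k$-point Gauss–Legendre rule on $[-1,1]$ has positive weights. For $1<\rho\le2$, its error is $O(M\rho^{-2k}/(\rho-1))$ on integrands that are holomorphic and bounded by $M$ in $E_\rho$ (Trefethen, 2013, Theorem 19.3).

For $|x|\le6$, the integrands defining $H$ and $V$ are bounded by $e^{Cm}$ on the complex $1/10$-neighbourhoods of their intervals of integration. For $H$ this holds because $\operatorname{Re}(u-1)^2\ge-C$ when $u$ or $-u$ has argument in $[-\frac1{10},\frac1{10}]$. So $\mathrm{poly}(m)$ nodes give error $e^{-m}$, uniformly for $|x|\le6$.

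The discretized $H$ is still at most $Cm^{3/2}$ everywhere. The discretized $V$ has mass at most $Ce^{-m}$ outside $[-5,5]$. Thus the product estimate holds in $L^1(\mathbb R)$. A product of Gaussian functions is a positive multiple of a Gaussian density. Expanding the product and normalizing gives the required mixture. ∎

## C. Proof of Theorem 2

It suffices to treat $\mathcal B=\mathcal M$ and $\mathcal B=\mathcal D^+$. Fix $p\in\mathcal A_N$ with $\mathsf{KL}(q\|p)<\infty$. Put
$$\delta=\frac{\varepsilon}{8dNB},\qquad R=\delta^{-a},\qquad A=R^{10},\qquad L=\lceil N\log^CA\rceil .$$
For a large absolute constant $a$, the numbers $L$, $B$ and $1/\delta$ are at most $R^{1/4}$.

Select a patchwork $\nu$ and a set $Z$ for each conditional $p_j$, from a countable list, as in the proof of Theorem 1. Then $\int_{[-A,A]\setminus Z}(p_j-\nu)_+\le2/A$. The density
$$\nu'=(1-\delta)\nu+\frac{\delta}{4R}\mathbf 1_{[-2R,2R]}$$
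is again a patchwork, with at most a constant factor more tiles. Proposition 2 gives $\tilde p_j\in\mathcal B_{L-1}$ within $1/A$ of $\nu'$. In the mixture case we also mix in a standard normal component with weight $1/A$. In both cases $\tilde p_j\in\mathcal B_L$ and $\mathsf{TV}(\tilde p_j,\nu')\le2/A$.

*A lower bound on the density.* We claim that
$$-\log\tilde p_j(x)\le\begin{cases}CR^2,&|x|\le R,\\ C\,81^Lx^2,&|x|>R.\end{cases} \tag{4}$$
For mixtures this follows from the added component.

Suppose instead that $\tilde p_j=f_\#\gamma$, where $f$ has degree $n\le3^L$. This density gives mass at least $\delta/8$ to each of $[R,2R]$ and $[-2R,-R]$. The Gaussian tail bound then shows that $f^{-1}([-R,R])\subseteq[-R,R]$. In particular, $f'\ge1$ somewhere on this preimage.

Let $y=\max(|x|,R)$ and $I=f^{-1}([-2y,2y])$. The Gaussian mass of $I$ is at least $\delta/4$, so $|I|\ge\delta/4$. Markov's inequality gives
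$$1\le\max_If'\le4n^2y/|I| .$$
So $z=f^{-1}(x)$ satisfies $f'(z)\le16n^2y/\delta$ and $|z|\le R+4n^2y$. When $|x|\le R$ we also have $|z|\le R$. Now (4) follows from
$$-\log\tilde p_j(x)=\tfrac12z^2+\log\sqrt{2\pi}+\log f'(z).$$

*The bad event.* Suppose that $|x|\le R$, $x\notin Z$ and $\tilde p_j(x)<(1-\delta)p_j(x)$. Then
$$(p_j-\nu)_+(x)+|\tilde p_j-\nu'|(x)>\delta/(4R).$$
Such points have Lebesgue measure at most $CR/(\delta A)$. Let $E$ be the event that $|x_j|>R$ or $\tilde p_j<(1-\delta)p_j$. Its probability under $q$ satisfies
$$\beta=q(E)\le\frac{CBR}{\delta A}+2e^{-R/B}\le CR^{-8}.$$

Outside $E$ we have $\log(p_j/\tilde p_j)\le2\delta$. On $E$, write
$$\log(p_j/\tilde p_j)=\log(p_j/q_j)+\log q_j-\log\tilde p_j.$$
Since $\mathbb E_q[p_j/q_j]\le1$, Jensen's inequality gives $\mathbb E_q[\mathbf 1_E\log(p_j/q_j)]\le\beta\log(1/\beta)$. The exponential moment gives $\mathbb E_q[x_j^2\mathbf 1_{|x_j|>R}]\le2R^2e^{-R/B}$. With (4), we obtain
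$$\mathbb E_q\log\frac{p_j}{\tilde p_j}\le2\delta+\beta\log\frac B\beta+C\beta R^2+C\,81^LR^2e^{-R/B}.$$
Since $L\le R^{1/4}$ and $R/B\ge R^{3/4}$, the right side is at most $3\delta$ when $a$ is large. Summing over $j$ gives $\mathsf{KL}(q\|\tilde p)\le\mathsf{KL}(q\|p)+\varepsilon$. ∎
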